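# Lower Bounds for Lyapunov Certificates of Attitude Tracking Using Stable Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stable embedding design for satellite attitude builds its Lyapunov function on the squared distance between unit quaternions in $\mathbb R^4$, and the sublevel sets certify convergence from almost every attitude. We study the cost of such a certificate for the rigid body in $\mathbb R^n$, $n\ge3$. The design, including rejection of a constant disturbance with a known bound, extends to the even Clifford algebra, of dimension $2^{n-1}$. Conversely, consider any embedding of ${\rm SO}(n)$ or ${\rm Spin}(n)$ in which distance depends only on the tracking error. If its sublevel sets certify almost every attitude, then the ambient dimension is at least $2^{n-1}$ when $4\nmid n$, and at least $2^{n-2}$ otherwise. Certifying a fixed fraction greater than one half already takes dimension $2^{n-o(n)}$. If the distance is replaced by an arbitrary polynomial in the entries of the error matrix, the least degree that certifies almost every attitude is exactly $\lfloor n/2\rfloor$. The lower bounds apply to all controllers with a continuous closed-loop flow and locally uniform convergence. They limit what a sublevel set can certify, not the true region of attraction.

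## 1 Introduction

Stable embedding places the configuration manifold of a control system in a Euclidean space, so that controllers can be designed with ordinary Lyapunov tools [2]. Ko, Phogat, Petit and Chang [1] apply it to attitude tracking under an unknown constant disturbance. The attitude part of their Lyapunov function is $\frac12|q-q_0|^2$, where $q$ and $q_0$ are the actual and reference quaternions. The resulting regions of convergence exhaust almost all attitudes, which they call the almost semi-global property. They close by proposing to extend the technique to more general systems.

This article measures how far that extension can go for the $n$-dimensional rigid body. Its configuration space has dimension $n(n-1)/2$ and sits naturally in $\mathbb R^{n\times n}$. We show that the argument of [1] survives for every $n$, but only in an ambient space of exponential dimension. Our lower bounds use only the motion on the manifold, so they do not depend on how the dynamics is extended off it.

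The related work is as follows. Bhat and Bernstein [3] show that continuous feedback cannot stabilize an attitude globally. That obstruction places no limit on certificates that omit a null set. Distance-based certificates on ${\rm SO}(3)$ appear in [4,5], and control of $n$-dimensional bodies is developed in [6]. Recent papers search for Lyapunov functions by learning on ${\rm SO}(n)$ [7] and by sum-of-squares programming [8]. The conditions of [8] allow further equilibria in the region considered, and such arguments for almost global convergence are not restricted by our results. Degree lower bounds for specially constructed vector fields are proved in [9], whereas ours come from the configuration space alone. Closest in method is [10], where the even Clifford algebra and diagonal matrices show that the smallest spectrahedral description of the polar of ${\rm SO}(n)$ has size $2^{n-1}$. That result concerns one fixed convex set. Here the embedding is free and may certify only part of the group. Our use of commuting involutions is also in the spirit of the antipodal sets of [11].

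The contributions, for embeddings in which distance depends only on the tracking error, are: a) an almost semi-global tracking law in dimension $2^{n-1}$, which is optimal when $4\nmid n$ and within a factor of two otherwise, and b) the sharp exponent for certifying any fixed fraction of attitudes above one half, together with an exponential bound for certifying three quarters of the attitudes of a satellite formation. For arbitrary polynomial error functions, we obtain c) the exact degree of an almost semi-global certificate, and a lower bound of order $\mu\sqrt n$ on the degree needed for a fraction $\mu$.

The controller and the lower bounds are in Sec. 2. Three examples are worked out in Sec. 3, and Sec. 4 lists what remains open.

## 2 Main Results

We first recall the algebra that replaces the quaternions. Let $n\ge3$ and $r=\lfloor n/2\rfloor$. The Clifford algebra is generated by anticommuting elements $\mathbf e_1,\dots,\mathbf e_n$ with $\mathbf e_a^2=-1$. For $I\subset\{1,\dots,n\}$, let $\mathbf e_I$ be the ordered product of the $\mathbf e_a$ with $a\in I$. The subsets of even size form a group $\mathcal D$ of order $2^{n-1}$ under symmetric difference, and
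$$\mathbf e_I\mathbf e_J=\pm\mathbf e_{I\triangle J},\qquad \mathbf e_I^2=(-1)^{|I|/2}\qquad(I,J\in\mathcal D).$$
These $\mathbf e_I$ form an orthonormal basis of the even Clifford algebra $\mathcal C$. Conjugation is the linear anti-automorphism with $\mathbf e_I^*=\mathbf e_I^{-1}$. We write $q_s$ for the scalar part of $q$, and $q_v$ for its projection onto $\mathfrak g=\operatorname{span}\{\mathbf e_I:|I|=2\}$. Then $\langle q,p\rangle=[q^*p]_s$ and $[qp]_s=[pq]_s$.

The elements of ${\rm Spin}(n)=\exp\mathfrak g$ satisfy $q^*q=1$, and $R(q)x=qxq^*$ defines a double cover of ${\rm SO}(n)$ with kernel $\{\pm1\}$. The matrices $R(\mathbf e_I)$, $I\in\mathcal D$, are the diagonal matrices of ${\rm SO}(n)$. Every element of ${\rm Spin}(n)$ is conjugate to some
$$T(\theta)=\prod_{j=1}^r\Big(\cos\frac{\theta_j}2+\sin\frac{\theta_j}2\,\mathbf e_{2j-1}\mathbf e_{2j}\Big),\tag{1}$$
which rotates the $j$th coordinate plane by $\theta_j$. For $n=3$ we recover $\mathcal C=\mathbb H$ and ${\rm Spin}(3)={\rm S}^3$. All measures on groups are Haar probability measures, and $\|\cdot\|_2$ is the associated $L^2$ norm.

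### 2.1 Tracking Control of an $n$-Dimensional Rigid Body

The equations of motion are
$$\dot q=\tfrac12q\Omega,\qquad \mathbb I\dot\Omega=\tfrac12[\mathbb I\Omega,\Omega]+\tau+\Delta,\tag{2}$$
where $q\in{\rm Spin}(n)$, $\Omega,\tau,\Delta\in\mathfrak g$, the inertia $\mathbb I$ is symmetric and positive definite, and $\Delta$ is constant and unknown. Take a reference with $\dot q_0=\frac12q_0\Omega_0$ and $\Omega_0\in C^1$. The errors $p=q_0^*q$ and $e_\Omega=\Omega-\Omega_0$ satisfy
$$\dot p=\tfrac12(p\Omega-\Omega_0p).\tag{3}$$
We treat two choices of error function and feedback direction together:
$$(V_0,u)=(1-p_s,\ p_v)\qquad\text{or}\qquad(V_0,u)=(1-p_s^2,\ 2p_sp_v).\tag{4}$$
In the first, $V_0=\frac12|q-q_0|^2$. The second depends only on $R(p)$.

**Lemma 1.** *For both choices, $\dot V_0=\frac12\langle u,e_\Omega\rangle$, and $|u|^2\ge(1-V_0)^2V_0$ wherever $V_0<1$. Moreover,*
$$p_s^2=\det\tfrac12({\rm Id}+R(p)),$$
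*and this function agrees on ${\rm SO}(n)$ with a polynomial of degree at most $r$ in the matrix entries.*

*Proof.* By (3), $\dot p_s=\frac12[pe_\Omega]_s=-\frac12\langle p_v,e_\Omega\rangle$, which gives $\dot V_0$. Both $p_s$ and $|p_v|$ are constant on conjugacy classes, so we may take $p=T(\theta)$. With $c_j=\cos(\theta_j/2)$, we have $p_s=\prod c_j$ and
$$|p_v|^2=\sum_j(1-c_j^2)\prod_{i\ne j}c_i^2\ \ge\ p_s^2\sum_j(1-c_j^2)\ \ge\ p_s^2(1-p_s^2).$$
This gives the bound on $|u|$. The $j$th plane contributes the factor $c_j^2$ to the determinant.

Finally, $\det({\rm Id}+R)=\sum_{i=0}^na_i(R)$, where $a_i$ is the sum of the principal minors of order $i$. The eigenvalues of $R$ are closed under inversion and have product one. Hence $a_{n-i}=a_i$, and only orders up to $r$ are needed. ∎

Put $\eta=-k_qu$ and $w=e_\Omega-\eta$. With positive gains, and with $\dot\eta$ computed from (3), let
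$$\tau=-\tfrac12[\mathbb I\Omega,\Omega]+\mathbb I(-k_1u-k_\Omega w+\dot\eta+\dot\Omega_0)-\bar\Delta,\qquad \dot{\bar\Delta}=\frac{k_\Delta}{2k_1}\mathbb I^{-1}w.\tag{5}$$
The form of this law is taken from [1], without the terms that come from the extension off the manifold. With $e_\Delta=\Delta-\bar\Delta$, set
$$V=V_0+\frac{|w|^2}{4k_1}+\frac{|e_\Delta|^2}{2k_\Delta}.\tag{6}$$

**Theorem 1.** *Along (2) and (5), $V$ is nonincreasing. There is a $\lambda>0$, depending only on $\mathbb I$ and the gains, such that $V(0)\le c<1$ implies $V(t)\le4V(0)e^{-\lambda(1-c)^2t}$.*

*Proof.* Let $z=\mathbb I^{-1}e_\Delta$. Then $\dot w=-k_1u-k_\Omega w+z$ and $\dot z=-\frac{k_\Delta}{2k_1}\mathbb I^{-2}w$. Lemma 1 and Young's inequality give
$$\dot V=-\frac{k_q}2|u|^2-\frac{k_\Omega}{2k_1}|w|^2,\qquad \frac d{dt}\langle w,z\rangle\ge\tfrac12|z|^2-C(|u|^2+|w|^2)$$
for a constant $C$. In particular, solutions exist for all $t\ge0$. For small $\epsilon>0$, the function $V_\epsilon=V-\epsilon\langle w,z\rangle$ lies between $V/2$ and $2V$, and $\dot V_\epsilon\le-\epsilon'(|u|^2+|w|^2+|z|^2)$ with $\epsilon'>0$. Since $|u|^2\ge(1-c)^2V_0$, we obtain $\dot V_\epsilon\le-\lambda(1-c)^2V_\epsilon$. ∎

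**Corollary 1.** *Suppose that a bound $\delta\ge|\Delta|$ is known. For almost every initial attitude and every $\Omega(0)$, there are gains and a sign of $q(0)$ for which (5), with $\bar\Delta(0)=0$, achieves exponential tracking.*

*Proof.* Outside the null set where $\det({\rm Id}+R(p(0)))=0$, we can choose the sign so that $p_s(0)>0$. Then $V_0(0)<1$. Taking $k_1$ and $k_\Delta$ large gives $V(0)<1$ for all $|\Delta|\le\delta$. ∎

### 2.2 Regions That a Lyapunov Function Can Certify

Let $\Gamma$ be a compact connected Lie group that covers the group of attitudes, possibly trivially. An *error function* is a continuous $V_0\ge0$ on $\Gamma$ that vanishes only at $1$. Let $y$ collect all closed-loop states other than the attitude error $p$. Consider
$$V=V_0(p)+U(t,p,y),$$
where $U\ge0$ and $U(0,p,y_0(p))=0$ for some continuous $y_0$. This includes (6) and the Lyapunov functions of [1] on ${\rm S}^3$. The next lemma is a version of the argument in [3].

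**Lemma 2.** *Let $c>0$. Suppose that the trajectories starting in $\{V<c\}$ at time zero stay there and depend continuously on time and the initial state. Suppose also that $p(t)\to1$ uniformly on compact sets of such initial states. Then $\{V_0<c\}$ is contractible.*

*Proof.* Follow the attitude error of the trajectory starting at $(p,y_0(p))$. This deforms any compact subset of $\{V_0<c\}$, within that set, into a small ball about $1$. The set is therefore connected and has trivial homotopy groups. It is a manifold, so Whitehead's theorem applies. ∎

Let $A(V_0)$ be the union of all contractible sets $\{V_0<c\}$. These sets are nested and open. If their union is nonempty, it is therefore again a contractible set of the same form. The *coverage* of $V_0$ is the measure of the set of attitudes that have a lift in $A(V_0)$.

By Lemma 2, the coverage bounds the fraction of attitudes certified with $V_0$, for every such controller and all gains. An almost semi-global certificate requires coverage one. By Theorem 1, both functions in (4) have coverage one, the first on ${\rm Spin}(n)$ and the second on ${\rm SO}(n)$.

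An *invariant embedding* is a continuous injection $F:\Gamma\to\mathbb R^N$ such that $|F(q)-F(q_0)|$ depends only on $q_0^{-1}q$. Its coverage is that of $V_0(p)=\frac12|F(p)-F(1)|^2$. Examples are the quaternions, rotation matrices with weighted columns, and the inclusion ${\rm Spin}(n)\subset\mathcal C$.

Translate $F$ to have mean zero. Averaging $|F(q)-F(q_0)|^2$ over $q_0$ shows that $|F|$ is constant, so left translations preserve inner products. After replacing $\mathbb R^N$ by the span of the image, we have
$$F(q)=\rho(q)v$$
for an orthogonal representation $\rho$ with no trivial summand. Being continuous, $\rho$ is analytic. Put
$$K(p)=\langle v,\rho(p)v\rangle.$$
Then $K(p^{-1})=K(p)$ and $V_0=K(1)-K$. If the coverage is positive, then $A(V_0)=\{K>\kappa\}$ for some $\kappa$. For an invariant subspace $W$, let $v_W$ be the projection of $v$ onto $W$, and let $K_W(p)=\langle v_W,\rho(p)v_W\rangle$.

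**Lemma 3.** *Let $F$ be an invariant embedding with positive coverage.*

*(a) If $e^2=1$ and $e\ne1$, then $K(e)\le\kappa$.*

*(b) For $W\ne0$, $\|K_W\|_2^2\ge|v_W|^4/\dim W$, with equality if $W$ is irreducible.*

*Proof.* (a) Smith's theorem states that the fixed set of a smooth involution of a contractible manifold is acyclic modulo 2, and hence connected [12, Ch. III]. Apply it to inversion on $\{K>\kappa\}$. The fixed points are the solutions of $e^2=1$ in that set. The point $1$ is one of them and is isolated, so it is the only one.

(b) The matrix $\Sigma=\int\rho(p)v_W(\rho(p)v_W)^{\mathsf T}dp$ on $W$ satisfies $\operatorname{tr}\Sigma=|v_W|^2$ and $\operatorname{tr}\Sigma^2=\|K_W\|_2^2$. Cauchy–Schwarz gives the inequality. Since $\Sigma$ is symmetric and commutes with $\rho$, it is scalar when $W$ is irreducible. ∎

### 2.3 Lower Bounds on the Ambient Dimension

Let $\Gamma$ be ${\rm SO}(n)$ or ${\rm Spin}(n)$. These are the only connected covers of ${\rm SO}(n)$. View $\rho$ as a representation of ${\rm Spin}(n)$, and split $v=v_++v_-$ and $K=K_++K_-$ according to the eigenvalue of $\rho(-1)$. Then $v_-=0$ exactly when $\Gamma={\rm SO}(n)$. We call $F$ *odd* if $v_+=0$, as is the case for quaternions. Let
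$$H(p)=\max\{K(p),K(-p)\}=K_+(p)+|K_-(p)|.$$
The coverage is the measure of $\{H>\kappa\}$. Lemma 3(a) and the symmetry $K_-(e^{-1})=K_-(e)$ give, respectively,
$$H(e)\le\kappa\quad\text{if } e^2=1,\ e\ne\pm1,\tag{7}$$
$$K_-(e)=0\quad\text{if } e^2=-1.\tag{8}$$

**Theorem 2.** *Let $F:\Gamma\to\mathbb R^N$ be an invariant embedding of ${\rm SO}(n)$ or ${\rm Spin}(n)$ with coverage one. If $4\nmid n$, or $\Gamma={\rm SO}(n)$, or $F$ is odd, then $N\ge2^{n-1}$. In the remaining case, $N\ge2^{n-2}$.*

*Proof.* The set $\{H>\kappa\}$ is dense, so $H\ge\kappa$ everywhere.

First let $\Gamma={\rm SO}(n)$. By Lemma 3(a), $K$ attains its minimum $\kappa$ at every diagonal matrix $D\ne{\rm Id}$. The $2^{n-1}$ points $F(D)$, with $D$ diagonal, are thus equidistant, and their differences span a space of dimension $2^{n-1}-1$. Each function $R\mapsto\langle F(D),F(R)\rangle=K(D^{-1}R)$ has an extremum at ${\rm Id}$. The tangent space of the image at $v$ is therefore orthogonal to every $F(D)$. This tangent space is nonzero, so $N\ge2^{n-1}$.

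Now let $\Gamma={\rm Spin}(n)$. The nonzero vectors $\rho(\mathbf e_I)v_-$, $I\in\mathcal D$, have inner products $\pm K_-(\mathbf e_{I\triangle J})$. They are mutually orthogonal once we show that $K_-(\mathbf e_I)=0$ for all $I\ne\emptyset$. By (8), only the case $\mathbf e_I^2=1$ needs attention.

Suppose that $I$ is a proper subset of $\{1,\dots,n\}$, and put $e=\mathbf e_I$. By (7), $H=\kappa$ on the conjugacy class of $e$. Hence
$$\big(K(geg^{-1})-\kappa\big)\big(K(-geg^{-1})-\kappa\big)=0\qquad\text{for all }g\in{\rm Spin}(n).$$
Both factors are analytic and the group is connected, so one factor vanishes identically. Evaluate it at $g=1$ and at $g=\mathbf e_a\mathbf e_b$, where $a\in I$ and $b\notin I$. The latter element conjugates $e$ to $-e$. We find $K(e)=K(-e)=\kappa$, and so $K_-(e)=0$.

The only other possibility is $I=\{1,\dots,n\}$ with $4\mid n$. If $F$ is odd, then $H=|K_-|$ vanishes at $\mathbf e_1\mathbf e_2$ by (8). Thus $\kappa\le0$, and (7) gives $K_-(\mathbf e_I)=0$. If $F$ is not odd, the $2^{n-2}$ even subsets of $\{1,\dots,n-1\}$ still give orthogonal vectors. ∎

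One might hope to save most of these dimensions by giving up a small proportion of the attitudes. The next theorem shows that the exponent does not change.

**Theorem 3.** *Fix $0<\epsilon<1$. As $n\to\infty$, every invariant embedding with $N\le2^{(1-\epsilon)n}$ has coverage $O(1/n)$ if $\Gamma={\rm SO}(n)$, and coverage at most $\frac12+o(1)$ if $\Gamma={\rm Spin}(n)$. The error terms depend only on $\epsilon$ and $n$.*

*Proof.* We may assume that $n$ is large and that the coverage $\mu$ is positive. Put $a=|v_+|^2$, $b=|v_-|^2$ and $\sigma=\|K_-\|_2$. We bound $\|K_+\|_2$ and $\sigma$ in terms of $\kappa$.

*Step 1: the even part.* Let $W$ be an irreducible summand on which $\rho(-1)={\rm Id}$. The diagonal matrices act on $W$ through characters
$$\chi_S(I)=(-1)^{|I\cap S|}$$
of $\mathcal D$, where $S$ is determined up to complementation. Conjugation by signed permutation matrices shows that if $\chi_S$ occurs, then so does every $\chi_{S'}$ with $|S'|=|S|$. Hence $\binom n{|S|}\le2N$. By Stirling's formula, $x=1-2|S|/n$ then satisfies $|x|\ge t$, where $t>0$ depends only on $\epsilon$.

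Assign the sign $-1$ to the indices in $S$ and $+1$ to the others. The product of the signs at four independent uniform indices has mean $x^4$, and these indices are distinct with probability at least $1-6/n$. The mean of $\chi_S$ over four-element sets is therefore at least
$$x^4-12/n\ \ge\ \gamma:=t^4/2.$$

The matrices $R(\mathbf e_I)$ with $|I|=4$ lie in one conjugacy class of ${\rm SO}(n)$. Their common trace on $W$ is thus at least $\gamma\dim W$. The average of $\rho$ over this class is symmetric and commutes with $\rho$, so it acts on $W$ as a scalar that is at least $\gamma$. Summing over $W$, the class average of $K_+$ is at least $\gamma a$. By (7),
$$\kappa\ge\gamma a.\tag{9}$$
For $n\ge5$ the algebra $\mathfrak{so}(n)$ is simple, so it embeds in $\mathfrak{so}(W)$ and $\dim W\ge n$. Lemma 3(b) and the triangle inequality give
$$\|K_+\|_2\le\frac a{\sqrt n}\le\frac\kappa{\gamma\sqrt n}.\tag{10}$$

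*Step 2: a subgroup on which $K_+$ is nearly nonnegative.* We use the increment argument familiar from arithmetic regularity lemmas [13]. On $\mathcal D$ we can write $K_+(\mathbf e_I)=\sum_\chi m_\chi\chi(I)$, with $m_\chi\ge0$ and $\sum m_\chi=a$. If a nontrivial character has $m_\chi>a/\sqrt n$, restrict to its kernel. This halves the group and raises the coefficient of the trivial character by $m_\chi$.

After at most $\sqrt n$ such steps, we reach a subgroup $\mathcal D'$ of order $M\ge2^{n-1-\sqrt n}$ on which all nontrivial coefficients are at most $a/\sqrt n$. On $\mathcal D'$, Parseval's identity gives
$$K_+(\mathbf e_I)=m_0+h(I),\qquad m_0\ge0,\qquad \frac1M\sum_{I\in\mathcal D'}h(I)^2\le\frac{a^2}{\sqrt n}.\tag{11}$$

Let $\beta$ be the fraction of $I\in\mathcal D'$ with $\mathbf e_I^2=1$. Writing $\mathrm i=\sqrt{-1}$, we have $(2\beta-1)M=\sum_{I\in\mathcal D'}\mathrm i^{|I|}$. On the group of all subsets, the indicator of $\mathcal D'$ is an average of characters $\chi_S$, and
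$$\Big|\sum_{I\subset\{1,\dots,n\}}\mathrm i^{|I|}\chi_S(I)\Big|=\big|(1+\mathrm i)^{n-|S|}(1-\mathrm i)^{|S|}\big|=2^{n/2}.$$
Hence $|2\beta-1|\le2^{n/2}/M$, so $\beta=\frac12+o(1)$.

*Step 3: the odd part.* We argue as in the Welch bound [14]. The mean of $K_-^2$ over a closed subgroup is the squared norm of the projection of $v_-\otimes v_-$ onto the vectors fixed by that subgroup. The mean over $\{\pm\mathbf e_I:I\in\mathcal D'\}$ is therefore at least the mean over ${\rm Spin}(n)$:
$$\sigma^2\le\frac1M\sum_{I\in\mathcal D'}K_-(\mathbf e_I)^2.$$
The term $I=\emptyset$ of the sum equals $b^2$, which is at most $N\sigma^2$ by Lemma 3(b). The terms with $\mathbf e_I^2=-1$ vanish by (8). For the remaining terms, (7) and (11) give $|K_-(\mathbf e_I)|\le\kappa+|h(I)|$. Consequently,
$$\sigma\sqrt{1-N/M}\le\kappa\sqrt\beta+an^{-1/4}.$$
Since $N/M\to0$, it follows from (9) that
$$\sigma\le\big(2^{-1/2}+o(1)\big)\kappa.\tag{12}$$

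At least one of $a$ and $\sigma$ is positive, so $\kappa>0$. Chebyshev's inequality gives
$$\mu\le\frac{\|H\|_2^2}{\kappa^2}\le\frac{(\|K_+\|_2+\sigma)^2}{\kappa^2}.$$
Now use (10) and (12), noting that $\sigma=0$ when $\Gamma={\rm SO}(n)$. ∎

**Corollary 2.** *Let $N(n,\mu)$ be the least ambient dimension of an invariant embedding of ${\rm SO}(n)$ or ${\rm Spin}(n)$ with coverage at least $\mu$. Then $N(n,1)=2^{n-1}$ whenever $4\nmid n$. For every fixed $\mu\in(\frac12,1]$, $N(n,\mu)=2^{n-o(n)}$.*

*Proof.* The inclusion in $\mathcal C$ gives the upper bounds. Theorems 2 and 3 give the lower bounds. ∎

Exponential growth also occurs for ordinary satellites when a single distance is used for a whole formation.

**Theorem 4.** *Let $\Gamma$ be any connected cover of ${\rm SO}(3)^m$. An invariant embedding of $\Gamma$ in $\mathbb R^N$ with coverage $\mu>0$ satisfies*
$$\log_2N\ge\frac m2\Big(1-\frac1{\sqrt3\,\mu}\Big).$$
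*In particular, $\mu\ge3/4$ requires $N\ge2^{m/9}$.*

*Proof.* Normalize $|v|=1$, and split $\rho$ into irreducible representations $W$ of $({\rm S}^3)^m$. If $j$ factors act nontrivially on $W$, then its complexification contains a tensor product of $j$ representations of dimension at least two. Hence $j\le\log_2N$.

It follows that some factor acts nontrivially only on summands of total weight $\sum|v_W|^2\le m^{-1}\log_2N$. Its image in $\Gamma$ is ${\rm S}^3$ or ${\rm SO}(3)$, and contains an involution $e\ne1$. By Lemma 3(a),
$$\kappa\ge K(e)\ge1-\frac2m\log_2N.$$

The kernel of the covering acts on each $W$ by signs. Thus $\sum_W|K_W|$ is a function of the attitudes, and it exceeds $\kappa$ on a set of measure at least $\mu$. Its mean is at most $1/\sqrt3$ by Lemma 3(b), because $\dim W\ge3$. Therefore $\mu\kappa\le1/\sqrt3$, and the claim follows. ∎

### 2.4 Lower Bounds on the Degree

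We now keep the embedding ${\rm SO}(n)\subset\mathbb R^{n\times n}$ and allow any polynomial error function, with no symmetry assumption. The region may even be described by several inequalities.

**Theorem 5.** *Let $P_1,\dots,P_l$ be real polynomials in the matrix entries. Suppose that*
$$A=\{R\in{\rm SO}(n):P_1(R)>0,\dots,P_l(R)>0\}$$
*is contractible and has measure $\mu$.*

*(a) If $A$ is dense, then $\max_i\deg P_i\ge r$.*

*(b) In all cases, $\sum_i\deg P_i\ge\mu\sqrt{r/2}$.*

*Proof.* A full turn in a plane is a noncontractible loop in ${\rm SO}(n)$. Hence no translate of such a loop lies in $A$. Both parts use this fact.

(a) Let $\mathcal R$ be the real coordinate ring of ${\rm Spin}(n)$, whose elements are polynomials in the coordinates of $q$. The coordinate ring of a simply connected semisimple group over $\mathbb R$ has only constant units and has trivial Picard group [15, §6]. Being regular, $\mathcal R$ is therefore a unique factorization domain. We regard each $P_i$ as an element of $\mathcal R$ with $P_i(-q)=P_i(q)$.

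By density, every $P_i$ is nonnegative on the group, and the complement of $A$ is the union of their zero sets. If this complement had codimension at least two, a generic translate of a full turn would avoid it. So some $P_i$, which we call $P$, has an irreducible factor $f\in\mathcal R$ whose real zero set has codimension one.

We claim that
$$fh\text{ takes both signs whenever }h\in\mathcal R\text{ is not divisible by }f.\tag{13}$$
Indeed, $\mathcal R/(f)$ is a domain, so $h=0$ defines a proper subvariety of the hypersurface $f=0$. So does $df=0$, by generic smoothness. The real points of these subvarieties have codimension at least two in the group. There is thus a real point at which $f=0$, $df\ne0$ and $h\ne0$. This proves (13). Since $P\ge0$, it follows that
$$P=f^2g\quad\text{for some }g\in\mathcal R.$$

Next, $\check f(q)=f(-q)$ is also an irreducible factor of $P$. We show that $\check f=-f$. If $f$ divides $\check f$, then $\check f=\pm f$, because units are constant. The cases to exclude are therefore $\check f=f$ and $f\nmid\check f$. Put $\phi=f$ in the first case and $\phi=f\check f$ in the second. Then $\phi$ descends to ${\rm SO}(n)$ and has no zero in $A$. By (13) and density, it takes both signs on $A$. This contradicts the connectedness of $A$.

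Choose $q_*$ with $P(q_*)>0$, and substitute $q=q_*T(\theta)$ from (1). Then $P$, $f$ and $g$ become nonzero real trigonometric polynomials, with frequency vectors in $\frac12\mathbb Z^r$. The entries of $R(q)$ are linear combinations of $1$ and the $e^{\pm\mathrm i\theta_j}$. Every frequency of $P$ thus has $\ell^1$ norm at most $\deg P$. Increasing one $\theta_j$ by $2\pi$ changes the sign of $q$, and hence that of $f$. Every frequency of $f$ therefore lies in $(\frac12+\mathbb Z)^r$.

Let $s\in\{\pm1\}^r$ be the sign vector of one frequency of $f$. For a nonzero trigonometric polynomial $h$, let $\omega(h)$ be the maximum of $\langle s,\xi\rangle$ over its frequencies $\xi$. This quantity is additive under products. It is nonnegative for real $h$, whose frequencies come in opposite pairs. Since $\omega(f)\ge r/2$,
$$\deg P\ge\omega(P)=2\omega(f)+\omega(g)\ge r.$$

(b) We count crossings along circles, following an idea of Kane [16]. Put $d=\sum\deg P_i$ and fix $R_*\in{\rm SO}(n)$. Restrict $A$ and $P=\prod P_i$ to the torus $\{R_*R(T(\theta))\}$, identified with $(\mathbb R/2\pi\mathbb Z)^r$.

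For a regular value $\epsilon>0$ of the restricted $P$, let $B=A\cap\{P>\epsilon\}$, and let $\mu_B$ be its normalized measure in the torus. Since $P$ vanishes on the boundary of $A$, the set $\partial B=A\cap\{P=\epsilon\}$ is a compact smooth hypersurface. Let $\nu$ be its unit normal.

Every coordinate circle that meets $B$ also leaves $A$, so it meets $\partial B$ at least twice. The area formula gives
$$\int_{\partial B}|\nu_j|\ge2(2\pi)^{r-1}\mu_B\qquad(1\le j\le r).$$
On a circle $t\mapsto\theta+ts$ with $s\in\{\pm1\}^r$, the function $P$ is a trigonometric polynomial of degree at most $d$. Almost every such circle therefore meets $\partial B$ at most $2d$ times, and
$$\int_{\partial B}|\langle\nu,s\rangle|\le2d(2\pi)^{r-1}.$$
By Khinchin's inequality with the constant of [17], the mean of $|\langle\nu,s\rangle|$ over $s$ is at least $1/\sqrt2$. This is at least $\sum_j|\nu_j|/\sqrt{2r}$. Combining the three estimates gives $d\ge\mu_B\sqrt{r/2}$. Let $\epsilon\to0$ through regular values, and then average over $R_*$. ∎

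**Corollary 3.** *The least degree of a polynomial error function on ${\rm SO}(n)$ with coverage one is exactly $\lfloor n/2\rfloor$. In particular, for $n\ge4$ no weighted trace function gives an almost semi-global certificate.*

*Proof.* Apply Theorem 5(a) to $A(V_0)=\{c-V_0>0\}$. By Lemma 1 and Theorem 1, the function $1-\det\frac12({\rm Id}+R)$ attains the bound. ∎

## 3 Examples

The following three cases are computed by hand.

The first is the quaternion design of [1]. Here $K(p)=p_s$, and $-1$ is the only involution of ${\rm S}^3$. Lemma 3(a) excludes only this point, and indeed $A(V_0)={\rm S}^3\setminus\{-1\}$. The dimension $N=4$ attains the bound of Theorem 2. For $n=5,6,7$ the optimal dimensions are $16$, $32$ and $64$, and the last already exceeds $n^2$.

The second is the usual embedding $F(R)=R$, for which $K(R)=\operatorname{tr}R$. A half turn in one plane gives $\kappa\ge n-4$. For $n=3$ this excludes only the half turns, in agreement with [4]. For $n=4$, the symmetry $R\mapsto-R$ shows that the coverage is at most $1/2$. For $n\ge5$ it is at most $(n-4)^{-2}$, because $\|\operatorname{tr}\|_2=1$.

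The third is a formation of $m$ satellites with their quaternions stacked in $\mathbb H^m$, so that $K=\sum_ip_{i,s}$. The involution $(-1,1,\dots,1)$ gives $\kappa\ge m-2$. A certified attitude must therefore satisfy $\sum_i(1-|p_{i,s}|)<2$. The summands are independent and nonnegative, and each has density at most $4/\pi$. The coverage is thus at most $(8/\pi)^m/m!$, which is below $0.4\%$ for ten satellites. Decoupled satellites avoid this loss by using one Lyapunov function each. For a single $n$-dimensional body, Theorem 5(a) shows that intersecting several sublevel sets does not lower the degree.

## 4 Conclusion

The distance-based design of [1] extends to rigid bodies of every dimension. Among invariant embeddings, the even Clifford algebra is an ambient space of least dimension for an almost semi-global certificate when $4\nmid n$. It has the optimal exponent for certifying any fixed fraction of attitudes above one half. Among arbitrary polynomial error functions on ${\rm SO}(n)$, an almost semi-global certificate has least degree exactly $\lfloor n/2\rfloor$.

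Three questions remain open. We do not know whether the factor of two in the exceptional case of Theorem 2 can be removed. We do not know whether the threshold $1/2$ for ${\rm Spin}(n)$ in Theorem 3 can be lowered. Finally, for a fixed fraction $0<\mu<1$, the least degree is located only between the orders $\sqrt n$ and $n$.
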